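\documentclass[12pt, draftclsnofoot, onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,graphicx}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Proj}{\mathcal{P}_{\mathcal{X}}}
\newcommand{\RE}{\text{RE}_T^{\text{d}}}
\newcommand{\norm}[1]{\Vert#1\Vert}
\allowdisplaybreaks

\begin{document}

\title{A Simple Dynamic Regret Analysis for\\Hierarchical Online Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the Hierarchical Online Convex Optimization (HiOCO) algorithm of Wang, Liang, Dong, Boudreau, and Abou-zeid, in which a master and several workers track the minimizers of strongly convex costs using delayed and inexact gradients. Its two dynamic regret bounds were originally derived separately, and both were derived again for workers with delayed local data. We replace the four derivations by one short induction on the $\ell^p$ distance between the whole sequence of iterates and the sequence of minimizers. A gradient step contracts this distance up to the gradient error, and one slot of delay adds at most one $\ell^p$ path-length. The cases $p=1$ and $p=2$ give the original bounds, under the same assumptions and with no loss in any constant. The argument also shows that one gradient step per slot suffices for a squared path-length bound, and that the bounds can be stated in terms of the total delay alone.
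\end{abstract}

\section{Introduction}

Networked systems often have to act before they know the cost of their actions. Online convex optimization (OCO) models this situation as a sequence of decisions made against time-varying convex costs \cite{Zinkevich03}. When the best decision itself drifts, performance is measured by the \textit{dynamic regret}, which is the accumulated excess cost over the per-slot minimizers.

Wang, Liang, Dong, Boudreau, and Abou-zeid \cite{HiOCO} studied OCO in a master-worker network whose cost need not split into local terms. Their algorithm, HiOCO, lets the master take gradient steps on an outdated cost, after which the workers take further steps using fresher local data. Their main result \cite[Theorem 3]{HiOCO} bounds the dynamic regret in two ways. The first bound uses the path-length of the minimizers and the accumulated gradient error. The second uses the squared versions of these measures and requires sufficiently many steps per slot.

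The proof in \cite{HiOCO} starts from a one-step inequality for squared distances, which contains a tuning parameter. For each bound, it sums the workers' errors, sums the master's errors, and substitutes one estimate into the other. Both derivations are repeated for non-zero local delay \cite[Theorem 5]{HiOCO}. In the squared case, each change of reference minimizer costs a factor of two, which extra gradient steps must offset.

Our goal is a single argument that does not distinguish between the two bounds, the two kinds of node, or the two kinds of delay. We make three contributions:

\begin{itemize}
\item We bound the $\ell^p$ norm of the tracking error of HiOCO for every $p\ge1$ (Lemma~\ref{lm:loop}). The proof uses only the triangle inequality and the classical contraction property of a gradient step, which we prove for completeness. It has no tuning parameter.

\item We deduce both claims of \cite[Theorem 3]{HiOCO}, for the full range of their parameters and without their additive start-up terms (Theorem~\ref{thm:main}). The constants of \cite{HiOCO} enter only at the end, through one inequality between real numbers.

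\item With no further work, we obtain a squared path-length bound for any number of steps (Corollary~\ref{cor}) and improve the bounds for non-zero local delay (Theorem~\ref{thm:local}).
\end{itemize}

Section~\ref{sec:related} reviews earlier analyses, and Section~\ref{sec:model} sets up the problem. Section~\ref{sec:main} recalls HiOCO and states the bounds. Section~\ref{sec:local} treats local delay, and Section~\ref{sec:conclusions} concludes. The proofs for Section~\ref{sec:main} are in the appendices.

\section{Related Work}\label{sec:related}

We draw on two lines of work, which Table~\ref{tab} compares.

\begin{table}[!t]
\renewcommand{\arraystretch}{1.2}
\caption{Related Analyses of the Tracking Error}
\label{tab}
\centering
\resizebox{\textwidth}{!}{
\begin{tabular}{|c|c|c|c|c|}\hline
Reference & Inexact updates & Multi-slot delay & Measure of error over time & Steps for the $\ell^2$ bound\\\hline\hline
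\cite{Zhang17} & No & No & $\ell^1$ and $\ell^2$, separately & Multiple\\\hline
\cite{Chang20} & No & No & $\ell^2$ & One\\\hline
\cite{Bernstein18} & Yes & Yes & Limit superior & --\\\hline
\cite{Ajalloeian19} & Yes & No & $\ell^1$ and limit superior & --\\\hline
\cite{HiOCO} & Yes & Yes & $\ell^1$ and $\ell^2$, separately & Multiple; more with local delay\\\hline
This paper & Yes & Yes & Every $\ell^p$, in one argument & One\\\hline
\end{tabular}}
\end{table}

\subsection{Dynamic Regret for Strongly Convex Costs}

Mokhtari \textit{et al.} \cite{Mokhtari16} bounded the dynamic regret of online gradient descent by the path-length. Zhang \textit{et al.} \cite{Zhang17} obtained a squared path-length bound using several steps per slot. Like \cite{HiOCO}, we pass from distances to regret in the manner of these two papers. Chang and Shahrampour \cite{Chang20} showed that one step of a suitable size gives the squared path-length bound for unconstrained problems with exact gradients and one-slot delay. Corollary~\ref{cor} is a counterpart of their result for HiOCO. For the bounds of \cite{HiOCO} themselves, we know of no earlier proof other than the original one.

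\subsection{Tracking of Time-Varying Fixed Points}

A second line of work views a gradient step as a contraction whose fixed point moves. Bernstein and Dall'Anese \cite{Bernstein18} bounded the asymptotic tracking error under inexact maps and communication delay. The closest analysis to ours is that of Ajalloeian, Simonetto, and Dall'Anese \cite[Lemma 1 and Theorem 1]{Ajalloeian19}. They derived the linear one-step estimate that we use, and summed it over time for a single step per slot without delay. We carry this approach over to $\ell^p$ norms and to multiple steps with different delays, and show that it recovers the constants of \cite{HiOCO}.

Two further ideas are borrowed. Following the norm of an entire signal once around a feedback loop is the small-gain method of control theory \cite{Zames66}. The argument in Appendix~\ref{app:step} that turns quadratic bounds on a convex set into a Lipschitz gradient appears in Wachsmuth and Wachsmuth \cite[proof of Theorem 3.1]{Wachsmuth22}.

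\section{System Model and Problem Formulation}\label{sec:model}

\subsection{System Model}

We use the model of \cite{HiOCO}. One master serves $C$ workers over time slots $t=1,\dots,T$. A round trip between the workers and the master takes $\tau_{\text{r}}\ge1$ slots, and a worker obtains its own data after $\tau_{\text{l}}\ge0$ slots. The total delay is $\tau=\tau_{\text{r}}+\tau_{\text{l}}$. The main theorem of \cite{HiOCO} concerns $\tau_{\text{l}}=0$.

\subsection{Problem Formulation}

In slot $t$, worker $c$ picks a vector from a nonempty compact convex set $\X^c$. Stacking these vectors gives a decision $\bx_t$ in $\X=\X^1\times\dots\times\X^C\subset\mathbb{R}^n$. The network then pays $f_t(\bx_t)$, where $f_t:\mathbb{R}^n\to\mathbb{R}$ is convex and is differentiable on $\X$. The function $f_t$ depends on the data of all workers and may couple their decisions. The aim is to keep $\sum_{t=1}^Tf_t(\bx_t)$ small.

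\subsection{Performance Metric and Measure of Variation}

Let $\bx_t^\star$ minimize $f_t$ over $\X$. The dynamic regret is
\begin{align*}
\RE\triangleq\sum_{t=1}^T\left(f_t(\bx_t)-f_t(\bx_t^\star)\right).
\end{align*}
The nodes can only estimate $\nabla f_t$. Let $\delta_t$ bound the Euclidean error of every estimate of $\nabla f_t$ that the algorithm uses. In \cite{HiOCO}, this quantity is written $\max_{\bx\in\X}\norm{\nabla f_t(\bx)-\nabla\hat f_t(\bx)}$, and the remark after Theorem 3 there specifies that it covers the estimates of both the master and the workers. The variation measures are\footnote{In \cite{HiOCO}, the two path-lengths also include a term for $t=1$. Omitting it only strengthens the bounds.}
\begin{align*}
\Pi_T^\star&\triangleq\sum_{t=2}^T\norm{\bx_t^\star-\bx_{t-1}^\star},&
\Delta_T&\triangleq\sum_{t=1}^T\delta_t,\\
\Pi_{2,T}^\star&\triangleq\sum_{t=2}^T\norm{\bx_t^\star-\bx_{t-1}^\star}^2,&
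\Delta_{2,T}&\triangleq\sum_{t=1}^T\delta_t^2.
\end{align*}

\section{Analysis of Hierarchical Online Convex Optimization}\label{sec:main}

We first write HiOCO as one recursion. We then bound its tracking error, deduce the regret bounds, and compare them with those of \cite{HiOCO}.

\subsection{HiOCO Algorithm Description}

The decisions $\bx_1,\dots,\bx_\tau\in\X$ are arbitrary. In a slot $t>\tau$, the master starts from $\bx_{t-\tau}$ and takes $J_{\text{r}}\ge0$ projected gradient steps of size $1/\alpha$. The workers continue with $J_{\text{l}}\ge0$ steps and execute the result. Let $J=J_{\text{l}}+J_{\text{r}}\ge1$. Projecting each block onto $\X^c$ is the same as applying the Euclidean projection $\Proj$ to the stacked vector. Hence Algorithms 1 and 2 of \cite{HiOCO} amount to
\begin{align}
\by_t^0=\bx_{t-\tau},\qquad
\by_t^j=\Proj\Big\{\by_t^{j-1}-\frac1\alpha\bg_t^j\Big\}\quad(1\le j\le J),\qquad
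\bx_t=\by_t^J.\label{eq:alg}
\end{align}
Here $\bg_t^j$ estimates the gradient of a cost that is $k_j$ slots old:
\begin{align}
\norm{\bg_t^j-\nabla f_{t-k_j}(\by_t^{j-1})}\le\delta_{t-k_j},\qquad \tau\ge k_1\ge\dots\ge k_J\ge0.\label{eq:lag}
\end{align}
With zero local delay, $k_j=\tau=\tau_{\text{r}}$ for the master's steps and $k_j=0$ for the workers' steps. Our proofs use nothing about the algorithm beyond (\ref{eq:alg}) and (\ref{eq:lag}).

\subsection{Dynamic Regret Bounds}

The assumptions are those of \cite{HiOCO}.

\begin{assumption}\label{asp:f}
There are constants $0<\mu\le L$ and $D>0$ such that, for all $t$ and all $\bx,\by\in\X$, we have $\norm{\nabla f_t(\bx)}\le D$ and
\begin{align}
\frac\mu2\norm{\by-\bx}^2\le f_t(\by)-f_t(\bx)-\langle\nabla f_t(\bx),\by-\bx\rangle\le\frac L2\norm{\by-\bx}^2.\label{eq:quad}
\end{align}
\end{assumption}

\begin{assumption}\label{asp:x}
Any two points of $\X$ are at distance at most $R$.
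\end{assumption}

Throughout, we fix $\alpha\ge L$ and set
\begin{align*}
q\triangleq1-\frac\mu\alpha\in[0,1).
\end{align*}
The first lemma is the classical contraction estimate (cf. \cite[Lemma 1]{Ajalloeian19}). We include a proof, since (\ref{eq:quad}) is assumed only on $\X$.

\begin{lemma}\label{lm:step}
Let $\by\in\X$, $\norm{\bg-\nabla f_t(\by)}\le\delta$, and $\bz=\Proj\{\by-\bg/\alpha\}$. Then
\begin{align*}
\norm{\bz-\bx_t^\star}\le q\norm{\by-\bx_t^\star}+\frac\delta\alpha.
\end{align*}
\end{lemma}
\textit{Proof:} Given in Appendix~\ref{app:step}.

Because this estimate is linear, it keeps its form when we take an $\ell^p$ norm over time. For $1\le p<\infty$, define the tracking error, the drift, and the gradient error over the whole horizon by
\begin{align*}
E_p\triangleq\Big(\sum_{t=1}^T\norm{\bx_t-\bx_t^\star}^p\Big)^{\frac1p},\quad
V_p\triangleq\Big(\sum_{t=2}^T\norm{\bx_t^\star-\bx_{t-1}^\star}^p\Big)^{\frac1p},\quad
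N_p\triangleq\Big(\sum_{t=1}^T\delta_t^p\Big)^{\frac1p}.
\end{align*}
Thus $V_1=\Pi_T^\star$, $N_1=\Delta_T$, $V_2^2=\Pi_{2,T}^\star$, and $N_2^2=\Delta_{2,T}$. Viewed over all slots at once, the recursion (\ref{eq:alg}) leads from the decision sequence back to itself through $J$ contractions and $\tau$ unit shifts in time. This bounds $E_p$ in terms of itself.

\begin{lemma}\label{lm:loop}
Let $a_0=E_p$ and $a_j=qa_{j-1}+N_p/\alpha$ for $1\le j\le J$. Then
\begin{align}
E_p^p\le\tau R^p+(a_J+\tau V_p)^p.\label{eq:loop}
\end{align}
Consequently,
\begin{align}
E_p\le\frac{\tau^{1/p}R+\tau V_p}{1-q^J}+\frac{N_p}\mu.\label{eq:track}
\end{align}
\end{lemma}
\textit{Proof:} Given in Appendix~\ref{app:loop}.

The cases $p=1$ and $p=2$ give the two claims of the main theorem.

\begin{theorem}\label{thm:main}
Let $\alpha\ge L$, $\xi>0$, and $\gamma\in(0,2\mu)$, and put $\eta=\frac{\alpha-\mu}{\alpha+\mu-\gamma}<1$ and $\beta=\frac1{\gamma(\alpha+\mu-\gamma)}$. Under Assumptions~\ref{asp:f} and~\ref{asp:x}, HiOCO with $J=J_{\text{l}}+J_{\text{r}}\ge1$ steps has the following guarantees.
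\begin{enumerate}
\item[i)] In all cases,
\begin{align*}
\RE\le\frac D{1-\sqrt{\eta^J}}\left(\tau R+\tau\Pi_T^\star+\frac{\sqrt\beta}{1-\sqrt\eta}\Delta_T\right).
\end{align*}
\item[ii)] If $2\eta^J<1$, then
\begin{align*}
\RE\le\frac1{2\xi}\sum_{t=1}^T\norm{\nabla f_t(\bx_t^\star)}^2+\frac{L+\xi}{2(1-2\eta^J)}\left(\tau R^2+2\tau^2\Pi_{2,T}^\star+\frac{2\beta}{1-\eta}\Delta_{2,T}\right).
\end{align*}
\end{enumerate}
\end{theorem}
\textit{Proof:} Given in Appendix~\ref{app:main}.

\begin{remark}
The bounds of \cite[Theorem 3]{HiOCO} are these bounds for $\tau=\tau_{\text{r}}$, with the nonnegative terms $\tau_{\text{r}}DR$ and $\frac{L+\xi}2\tau_{\text{r}}R^2$ added in i) and ii), respectively. Theorem~\ref{thm:main} therefore implies that result in full.
\end{remark}

\subsection{Discussion on the Dynamic Regret Bounds}

The parameter $\gamma$ and the condition $2\eta^J<1$ do not appear in Lemma~\ref{lm:loop}. We need them only to match the form of the bounds in \cite{HiOCO}. Substituting (\ref{eq:track}) directly into the regret inequalities (\ref{eq:regret}) of Appendix~\ref{app:main} gives bounds that involve neither.

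\begin{corollary}\label{cor}
For every $\alpha\ge L$, $\xi>0$, and $J\ge1$,
\begin{align*}
\RE&\le D\left(\frac{\tau R+\tau\Pi_T^\star}{1-q^J}+\frac{\Delta_T}\mu\right),\\
\RE&\le\frac1{2\xi}\sum_{t=1}^T\norm{\nabla f_t(\bx_t^\star)}^2+\frac{L+\xi}2\left(\frac{\sqrt\tau R+\tau\sqrt{\Pi_{2,T}^\star}}{1-q^J}+\frac{\sqrt{\Delta_{2,T}}}\mu\right)^2.
\end{align*}
\end{corollary}

\begin{remark}
The second bound has the same order in $\tau$, $\Pi_{2,T}^\star$, and $\Delta_{2,T}$ as claim ii). Hence the regret order in \cite[Corollary 4]{HiOCO} is already reached with one gradient step per slot, taken by either the master or the workers. Further steps improve the factor $1/(1-q^J)$.
\end{remark}

\section{Extension to Non-Zero Local Delay}\label{sec:local}

For $\tau_{\text{l}}>0$, the algorithm is modified in \cite[Section V]{HiOCO}. The master starts from $\bx_{t-\tau}$ and estimates $\nabla f_{t-\tau}$, while the workers estimate $\nabla f_{t-\tau_{\text{l}}}$. This case needs no new analysis.

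\begin{theorem}\label{thm:local}
Theorem~\ref{thm:main} and Corollary~\ref{cor} hold as stated for every $\tau_{\text{l}}\ge0$, with $\tau=\tau_{\text{r}}+\tau_{\text{l}}$.
\end{theorem}
\textit{Proof:} The modified algorithm satisfies (\ref{eq:alg}) and (\ref{eq:lag}) with $k_j=\tau$ for $j\le J_{\text{r}}$ and $k_j=\tau_{\text{l}}$ for $j>J_{\text{r}}$.\hfill$\blacksquare$

This implies \cite[Theorem 5]{HiOCO} and improves its second claim. That claim requires $4\eta^J<1$, and it has $1-4\eta^J$, $6\tau^2$, and $4\beta$ where we have $1-2\eta^J$, $2\tau^2$, and $2\beta$.

\section{Conclusions}\label{sec:conclusions}

We have derived all four dynamic regret bounds for HiOCO from one inequality for the $\ell^p$ norm of the tracking error. In this norm, gradient steps act as contractions and delays act additively, so the master and the workers need no separate treatment. Squaring only at the end makes the constants independent of how the delay is split. The same inequality gives a squared path-length bound with no condition on the number of steps.

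\appendices

\section{Proof of Lemma~\ref{lm:step}}\label{app:step}

\textit{Proof:} We use three textbook facts. The projection $\Proj$ is nonexpansive. The optimality condition for $\bx_t^\star$ reads $\bx_t^\star=\Proj\{\bx_t^\star-\nabla f_t(\bx_t^\star)/\alpha\}$. The gradient of a convex function on $\mathbb{R}^n$ is continuous on the set where it exists \cite[Theorem 25.5]{Rockafellar70}.

Dropping the components of $\bg$ and $\nabla f_t$ orthogonal to the affine hull of $\X$ does not change $\bz$ or increase the gradient error. We may therefore work inside this hull and assume that $\X$ has nonempty interior.

Let $h(\bx)=\frac12\norm{\bx}^2-\frac1\alpha f_t(\bx)$, so that $\nabla h(\bx)=\bx-\nabla f_t(\bx)/\alpha$. By the first two facts,
\begin{align*}
\norm{\bz-\bx_t^\star}\le\norm{\by-\bg/\alpha-\nabla h(\bx_t^\star)}\le\norm{\nabla h(\by)-\nabla h(\bx_t^\star)}+\frac\delta\alpha.
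\end{align*}
It remains to show that $\nabla h$ is $q$-Lipschitz on $\X$. By (\ref{eq:quad}) and $\alpha\ge L$, the remainder $B(\bv,\bu)=h(\bv)-h(\bu)-\langle\nabla h(\bu),\bv-\bu\rangle$ lies between $0$ and $\frac q2\norm{\bv-\bu}^2$. Hence, for $\bu,\bv,\bw\in\X$ with $\norm{\bw-\bu}\le\norm{\bv-\bu}$,
\begin{align*}
\langle\nabla h(\bv)-\nabla h(\bu),\bw-\bu\rangle=B(\bw,\bu)+B(\bu,\bv)-B(\bw,\bv)\le q\norm{\bv-\bu}^2.
\end{align*}
If $\X$ contains the ball of radius $\norm{\bv-\bu}$ about $\bu$, maximizing over $\bw$ in this ball gives $\norm{\nabla h(\bv)-\nabla h(\bu)}\le q\norm{\bv-\bu}$. A segment joining two interior points has positive distance from the boundary, so it splits into finitely many pieces to which this applies. Adding over the pieces gives the Lipschitz bound in the interior, and continuity extends it to $\X$.\hfill$\blacksquare$

\section{Proof of Lemma~\ref{lm:loop}}\label{app:loop}

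\textit{Proof:} For $0\le j\le J$ and $0\le k\le\tau$, let
\begin{align*}
d(j,k)=\Big(\sum_{t=\tau+1}^T\norm{\by_t^j-\bx_{t-k}^\star}^p\Big)^{\frac1p}
\end{align*}
be the distance from the $j$-th iterates to the minimizers of $k$ slots earlier. The triangle inequality in $\ell^p$ gives
\begin{align}
d(j,k-1)\le d(j,k)+V_p,\qquad1\le k\le\tau.\label{eq:shift}
\end{align}
Set $k_0=\tau$. We show by induction that $d(j,k_j)\le a_j+(\tau-k_j)V_p$. For $j=0$, this says $d(0,\tau)\le E_p$, which holds because $\by_t^0=\bx_{t-\tau}$. For $j\ge1$,
\begin{align*}
d(j,k_j)\stackrel{(a)}{\le}q\,d(j-1,k_j)+\frac{N_p}\alpha
\stackrel{(b)}{\le}q\big(a_{j-1}+(\tau-k_j)V_p\big)+\frac{N_p}\alpha
\le a_j+(\tau-k_j)V_p,
\end{align*}
where $(a)$ applies Lemma~\ref{lm:step} in every slot and then the triangle inequality in $\ell^p$, and $(b)$ uses (\ref{eq:shift}) $k_{j-1}-k_j$ times and then the induction hypothesis.

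Using (\ref{eq:shift}) another $k_J$ times gives $d(J,0)\le a_J+\tau V_p$. Since $\by_t^J=\bx_t$ and each of the first $\tau$ slots has error at most $R$, we have $E_p^p\le\tau R^p+d(J,0)^p$. This proves (\ref{eq:loop}).

Finally, (\ref{eq:loop}) implies $E_p\le\tau^{1/p}R+a_J+\tau V_p$. Since $1/\alpha=(1-q)/\mu$, we have $a_J=q^JE_p+(1-q^J)N_p/\mu$, and solving for $E_p$ gives (\ref{eq:track}).\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\textit{Proof:} Write $e_t=\norm{\bx_t-\bx_t^\star}$. By convexity and the gradient bound, $f_t(\bx_t)-f_t(\bx_t^\star)\le De_t$. By (\ref{eq:quad}), the same difference is at most $\norm{\nabla f_t(\bx_t^\star)}e_t+\frac L2e_t^2\le\frac1{2\xi}\norm{\nabla f_t(\bx_t^\star)}^2+\frac{L+\xi}2e_t^2$. Summing over $t$ gives
\begin{align}
\RE\le DE_1,\qquad\RE\le\frac1{2\xi}\sum_{t=1}^T\norm{\nabla f_t(\bx_t^\star)}^2+\frac{L+\xi}2E_2^2.\label{eq:regret}
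\end{align}

To bring in $\eta$ and $\beta$, let $a,b$ be real and $c=qa+b/\alpha$. Then
\begin{align*}
2\alpha c^2=2(\alpha-\mu)ac+2bc\le(\alpha-\mu)(a^2+c^2)+\gamma c^2+\frac{b^2}\gamma.
\end{align*}
Collecting the terms in $c^2$ and dividing by $\alpha+\mu-\gamma>0$ gives
\begin{align}
\Big(qa+\frac b\alpha\Big)^2\le\eta a^2+\beta b^2.\label{eq:scalar}
\end{align}

For claim i), taking $(a,b)=(1,0)$ and $(0,1)$ in (\ref{eq:scalar}) gives $q\le\sqrt\eta$ and $1/\alpha\le\sqrt\beta$. Thus $\frac1\mu=\frac{1/\alpha}{1-q}\le\frac{\sqrt\beta}{1-\sqrt\eta}$, and (\ref{eq:track}) with $p=1$ yields
\begin{align*}
E_1\le\frac{\tau R+\tau\Pi_T^\star}{1-\sqrt{\eta^J}}+\frac{\sqrt\beta}{1-\sqrt\eta}\Delta_T.
\end{align*}
Since $0<1-\sqrt{\eta^J}\le1$, the claim follows from (\ref{eq:regret}).

For claim ii), take $p=2$ in Lemma~\ref{lm:loop}. By (\ref{eq:scalar}), $a_j^2\le\eta a_{j-1}^2+\beta\Delta_{2,T}$ for each $j$, so $a_J^2\le\eta^JE_2^2+\frac\beta{1-\eta}\Delta_{2,T}$. Then (\ref{eq:loop}) gives
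\begin{align*}
E_2^2\le\tau R^2+2a_J^2+2\tau^2\Pi_{2,T}^\star\le2\eta^JE_2^2+\tau R^2+2\tau^2\Pi_{2,T}^\star+\frac{2\beta}{1-\eta}\Delta_{2,T}.
\end{align*}
When $2\eta^J<1$, solving for $E_2^2$ and substituting into (\ref{eq:regret}) proves the claim.\hfill$\blacksquare$

\end{document}
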